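\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Or}{\mathcal O}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Economic predictive control from cost measurements alone:\\ bounded regret for unknown analytic plants under a controllability condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a randomized predictive controller that measures only the economic cost and knows nothing about the plant except its input set. The plant is assumed to be deterministic and real analytic on a compact invariant semianalytic set, and to satisfy a controllability and reachability condition along its economically efficient trajectories. Measurement errors must vanish at a stretched exponential rate. For every such plant, the accumulated cost exceeds that of the best input sequence by at most a random constant of finite mean, simultaneously for all horizons and with the cost of learning included. Stability, observability and dissipativity are not assumed, and the optimal regime may be steady, periodic or aperiodic. If the plant is strictly dissipative at a linearly controllable steady state that has an unsaturated input and can be approached from every state, the closed loop converges to it almost surely. No controller has bounded regret if analyticity is weakened to infinite differentiability. The result is an existence theorem, and the controller is not computationally practical.
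\end{abstract}
\end{frontmatter}

\section{Introduction}

Economic model predictive control (MPC) operates a plant by minimizing its running cost directly. When the model and the state are available, its performance is well understood for steady and periodic operation, mainly through dissipativity and turnpike properties \cite{Angeli,Grune,MullerGrune,FGM}.

Manzano, Mu\~noz de la Pe\~na and Limon \cite{MML} asked whether the same performance can be obtained when the model is unknown and the cost is the only measured signal. They predict the cost with an autoregressive model, called an oracle, and study strictly dissipative plants with a Morse cost. Their guarantees are conditional on an oracle that is exact or has a small error. They do not say whether such an oracle can be acquired during operation, or at what economic price. There is a real conflict here. Optimal operation need not excite the plant, and the cost may be blind to the state exactly at the optimum, yet the controller has to exclude better regimes far away.

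Extremum seeking \cite{KW} uses the same information. In \cite{YDK}, exact convergence to an optimal steady state is obtained for plants with stable or prestabilized equilibria. In \cite{GD}, unstable plants are practically stabilized, provided that the target minimizes the cost jointly in state and input and that a matrix inequality holds for the chosen gains. Online learning measures the price of ignorance by the regret. For nonlinear systems with measured state, bounds of square-root type \cite{Kakade,NeoRL} and, under excitation conditions, of logarithmic type \cite{WLZM,MHJ} are known. In \cite{GHH} the cost function is seen only through its values, but the plant is linear and its state is measured. These regret bounds allow persistent noise, which we do not. Without noise, constant regret is known for model reference adaptive control with a given parametrization \cite{Gaudio}.

We prove that for analytic plants the total price of learning from the cost alone is finite (Theorem~\ref{thm:main}). One controller works for every analytic plant on a compact invariant semianalytic set that satisfies the controllability condition of Assumption~\ref{as:reg}, provided that measurement errors vanish fast enough. It uses no resets, prior data or bound on the order. The plant may be unstable, chaotic or unobservable. We are not aware of an earlier horizon-independent regret bound for a nonparametric class of plants with hidden state. In particular, the objective posed in \cite{MML} is attained for analytic plants under the controllability hypotheses of Corollary~\ref{cor:ss}, with no hypothesis on the oracle.

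The proof has two main ingredients. The first is that a dither of finite total cost reveals the response to \emph{all} inputs, whatever feedback is acting. The second is a randomized choice of terminal cost whose revisions have finite expected total cost, even if the optimal regime is neither unique nor periodic.

Several ideas are borrowed. Diminishing excitation is classical in adaptive control \cite{ChenGuo}. Prediction from a library of responses follows the spirit of \cite{Willems,DeePC}. The dimension count in Lemma~\ref{lem:det} is that of Sontag \cite{Sontag}; see \cite{Boulle} for recent work on identification of analytic systems with finitely many parameters. Lemma~\ref{lem:value} is a turnpike argument as in \cite{Grune}, Lemma~\ref{lem:score} uses minimizing measures as in \cite{Mane}, and Lemma~\ref{lem:chase} applies the harmonic bound for task systems \cite{BLS} at each level of a tree.

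Section~\ref{sec:problem} sets up the problem. The oracle is built in Section~\ref{sec:oracle} and the controller in Section~\ref{sec:mpc}. Section~\ref{sec:perf} contains the main theorem, and Section~\ref{sec:case} gives examples and the impossibility result.

\subsection*{Notation}
The maximum norm is $|\cdot|$, and distances and neighborhoods refer to it. We put $\osc g=\sup g-\inf g$. Volumes and densities on a cube refer to its uniform probability measure. The letter $C$ denotes finite constants that depend only on the plant and on the constants of Assumption~\ref{as:err}. Thresholds implicit in ``$q$ large'' have the same dependence.

\section{Problem formulation}\label{sec:problem}

The plant and its measurement are
\begin{equation}
x(k+1)=f(x(k),u(k)),\qquad y(k)=\ell(x(k),u(k))+e(k),
\end{equation}
with $x(k)\in\X\subset\R^n$ and $u(k)\in\U=[-1,1]^m$. A controller chooses $u(k)$ from past inputs, past measurements and its own random draws. It knows $m$ and nothing else.

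\begin{assumption}\label{as:an}
The set $\X$ is compact and semianalytic (for instance, a polytope or a ball). The maps $f$ and $\ell$ are real analytic on a neighborhood of $\X\times\U$, and $f(\X\times\U)\subset\X$.
\end{assumption}

For an initial state $x$ and a finite input sequence $\vu$, let $\varphi(x,\vu)$ be the final state, $R_x(\vu)$ the vector of stage costs and $J(x,\vu)$ their sum. We call $R_x$ the \emph{response} of $x$. For continuous $g$, define
\[
V_T^g(x)=\min_{\vu\in\U^T}\big[J(x,\vu)+g(\varphi(x,\vu))\big],\qquad V_T=V_T^0 .
\]
The sequence $\min_\X V_T$ is superadditive. Hence the optimal average cost $\ell^*=\lim_T\min V_T/T$ exists, and $\min V_T\le T\ell^*$ for all $T$. The \emph{excess} of a trajectory of length $T$ is $J-T\ell^*$.

Let $\Z_N$ be the set of states that can be reached from every state of $\X$ in exactly $N$ steps. Then $\Z_N\subset\Z_{N+1}$ and $f(\Z_N\times\U)\subset\Z_{N+1}$.

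\begin{assumption}\label{as:reg}
There is $N$ such that every trajectory of length $N$ with excess at most zero has a time $t\le N$ at which
(a) $x(t)$ is an interior point of $\Z_N$, and
(b) the Jacobian of $x(t)$ with respect to those components of $u(0),\dots,u(t-1)$ that lie in $(-1,1)$ has rank $n$.
\end{assumption}

Thus linear controllability is required only along trajectories that perform at least as well as the optimal average. Corollary~\ref{cor:ss} derives this assumption from the usual hypotheses of economic MPC.

\begin{assumption}\label{as:err}
There are $\bar e,\beta>0$ with $|e(k)|\le\bar e\exp(-k^\beta)$. The errors may depend on the past and on the current input, but each random draw of the controller is independent of everything that precedes it.
\end{assumption}

\subsection{Control objective}

The regret with respect to the best input sequence, computed with full knowledge of the plant and its state, is
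\[
\mathrm{Reg}(T)=\sum_{k=0}^{T-1}\ell(x(k),u(k))-V_T(x(0))\ \ge0 .
\]
We seek one controller such that $\E\sup_T\mathrm{Reg}(T)<\infty$ whenever Assumptions~\ref{as:an}--\ref{as:err} hold.

\subsection{Optimal cost functions}

Nearby trajectories may separate exponentially fast. The optimal costs are nevertheless Lipschitz, uniformly in the horizon.

\begin{lemma}\label{lem:value}
Let Assumptions~\ref{as:an} and~\ref{as:reg} hold and let $K\ge1$. With constants independent of $K$:
\begin{enumerate}
\item[(i)] Every trajectory has excess at least $-C$, and $V_T\le T\ell^*+C$ on $\X$.
\item[(ii)] A trajectory with excess at most $K$ visits $\Z_N$ in every stretch of at least $CK$ steps.
\item[(iii)] If $\osc g\le K$ and $T\ge CK$, then $V_T^g$ has oscillation and Lipschitz constant at most $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditions (a) and (b) are open. By compactness there is $\gamma>0$ such that they hold, at some time, on every $N$-step trajectory with excess at most $\gamma$. Call these segments \emph{efficient}. The implicit function theorem and a finite cover give the following merging property. If $(x,\vu)$ is efficient and $x'\in\X$ is within a fixed small distance of $x$, there is an admissible $\vu'$ with $|\vu'-\vu|\le C|x'-x|$ and $\varphi(x',\vu')=\varphi(x,\vu)$.

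A closed trajectory can be repeated, so its excess is nonnegative. A trajectory starting in $\Z_N$ can be closed in $N$ more steps, so its excess is at least $-C$. Cut an arbitrary trajectory into $N$-step segments and a remainder. The segments before the first efficient one have positive excess, and that one, if it exists, visits $\Z_N$. This proves the lower bound in (i).

Consequently, each stretch of a trajectory with excess at most $K$ has excess at most $K+C$. Since $j$ consecutive inefficient segments have excess above $j\gamma$, every stretch of $CK$ steps contains an efficient segment. This gives (ii).

For large $T$, a trajectory attaining $\min V_T\le T\ell^*$ therefore visits $\Z_N$ by time $C$. Any state can join it there in $N$ steps. Adding or deleting at most $C$ final steps gives the upper bound in (i), which is trivial for bounded $T$.

For (iii), an optimal trajectory for $V_T^g(x)$ has excess at most $K+C$. By (ii) it is in $\Z_N$ at some time $t\ge T/2$. Any $x'$ can reach $x(t)$ at time $t$ with excess at most $C$, by acting optimally for $t-N$ steps and then steering. Together with (i), this bounds the oscillation. Taking $x'=x$ and using optimality, the first $t$ steps of the optimal trajectory have excess at most $C$. They thus contain an efficient segment that ends by time $C$. From $x'$ near $x$, apply the same inputs up to that segment, merge, and continue as before. The extra cost is at most $C|x'-x|$. Distant pairs are covered by the bound on the oscillation.
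\end{proof}

\section{The oracle}\label{sec:oracle}

\subsection{What the cost determines}

Let $\mathcal E\subset\X^2$ be the set of pairs with equal responses to all input sequences. It is invariant when both states receive the same input. Put $\Delta(x,x')=\dist((x,x'),\mathcal E)$. A function $F$ on $\X$ is \emph{external} if $F(x)=F(x')$ for all $(x,x')\in\mathcal E$. For example, $V_T$ is external. If $F$ is external and $K$-Lipschitz, then
\begin{equation}\label{eq:ext}
|F(x)-F(x')|\le2K\Delta(x,x').
\end{equation}
This inequality takes the place of observability.

List the finite input sequences with rational entries as $\vw_1,\vw_2,\dots$, with $\vw_i$ of length at most $i$, and define the external coordinates
\[
\chi_i(x)=\tfrac12+\tfrac1\pi\arctan J(x,\vw_i)\in(0,1).
\]

\begin{lemma}\label{lem:det}
Under Assumption~\ref{as:an}, there are integers $\nu,W$, an exponent $\alpha\in(0,1]$ and a nonempty compact set $\mathcal B\subset\U^W$, whose $t$-neighborhood has volume at most $Ct$, such that for all $x,x'\in\X$ and $\vu\in\U^W$,
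\begin{align}
\Delta(x,x')&\le C\max_{i\le\nu}|\chi_i(x)-\chi_i(x')|^\alpha,\label{eq:L1}\\
\dist(\vu,\mathcal B)\,\Delta\big(\varphi(x,\vu),\varphi(x',\vu)\big)&\le C\,|R_x(\vu)-R_{x'}(\vu)|^\alpha.\label{eq:L2}
\end{align}
\end{lemma}

\begin{proof}
We use facts F1--F4 of the appendix. The functions $J(x,\vw_i)-J(x',\vw_i)$ have common zero set $\mathcal E$ in $\X^2$. By F1, the first $\nu$ of them already have this zero set, for some $\nu$. Hence $\Delta$ is subanalytic, and F3 gives \eqref{eq:L1}.

Let $Y_j$ be the set of $(x,x',\vu)\in\X^2\times\U^{j\nu}$ such that $R_x(\vu)=R_{x'}(\vu)$ and the pair of final states is not in $\mathcal E$. Then $\dim Y_0\le2n$. By invariance of $\mathcal E$, deleting the last $\nu$ inputs maps $Y_{j+1}$ into $Y_j$. A pair outside $\mathcal E$ is distinguished by some sequence in $\U^\nu$. Each fiber therefore lies in the zero set of a nonzero analytic function on $\U^\nu$, and F2 gives $\dim Y_{j+1}\le\dim Y_j+m\nu-1$.

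With $W=(2n+1)\nu$ we obtain $\dim Y_{2n+1}\le mW-1$. Let $\mathcal B$ be the closure of the projection of $Y_{2n+1}$ to $\U^W$, or a single point if this is empty. The volume bound follows from F2 and F4. The left side of \eqref{eq:L2} vanishes wherever the right side does, so F3 gives \eqref{eq:L2}, after decreasing $\alpha$.
\end{proof}

\begin{remark}
Exceptional inputs cannot be ignored. The plant $f=-x$, $\ell=\cos(x+u)$ is smooth and invertible, with a Morse cost. Under zero inputs the states $\pm\pi/2$ give identical records, and a subsequent input $1$ gives the costs $\mp\sin1$. No autoregressive model is therefore accurate on all input sequences, so the second claim of \cite[Theorem~1]{MML} needs further hypotheses. We do not use that theorem.
\end{remark}

\subsection{Learning in closed loop}

Time is divided into epochs $q=1,2,\dots$, with parameters
\begin{equation}\label{eq:par}
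a_q=\exp(\exp(q^2)),\quad T_q=q\lceil e^{a_q}\rceil,\quad\sigma_q=e^{-4a_q},\quad\eta_q=e^{-a_q^3},\quad\delta_q=e^{-a_q^6}.
\end{equation}
We omit the index $q$ on $a,\sigma,\eta,\delta$ when it is clear. Epoch $q$ lasts at least $T_q$ steps, and its length is fixed when it starts. The controller will satisfy the following excitation condition:
\begin{equation}\label{eq:exc}
\text{given the past, each input of epoch $q$ has a density bounded by }\sigma_q^{-m}.
\end{equation}

A \emph{model of order $q$} consists of a compact set $\hat\X\subset[-q,q]^q$ and a map $\hat F=(\hat f,\hat\ell)$ with $\hat f(\hat\X\times\U)\subset\hat\X$. The map must be holomorphic and bounded by $q$ on the complex $1/q$-neighborhood of $\hat\X\times\U$, and real at real points. The plant, padded with zero coordinates, is such a model for all large $q$.

For a response $r$ of a model, $r[\vw]$ denotes the response that remains after the inputs $\vw$ have been applied. Thus $R_x[\vw]=R_{\varphi(x,\vw)}$. We write $\|r\|_h=\sup_{\vu\in\U^h}|r(\vu)|$.

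At the start of epoch $q\ge2$, take $M=\lfloor T_{q-1}/(12q)\rfloor$ consecutive windows of $6q$ steps, the last of which ends $T_{q-1}$ steps after the start of epoch $q-1$. Let $k_1,\dots,k_M$ be their initial times. Choose a model of order $q$, and a state of it at time $k_1$, that \emph{fit} the data: under the recorded inputs, they reproduce every measurement in these windows with error below $2\delta$. Let $\Gamma_i$ be the response of the model state at time $k_i$.

\begin{definition}[Oracle]
The oracle $\Or_q$ is the set of responses $r=\Gamma_i[\vw]$, with $i\le M$ and $\vw\in\U^{4q}$, such that
\[
\min_{\vw'\in\U^{4q}}\|\Gamma_j[\vw']-r\|_{2q}\le2\eta\quad\text{for more than $M/2$ indices }j.
\]
It is empty if no model fits. It is \emph{valid} if
\begin{enumerate}
\item[(V1)] for each $x\in\Z_{4q}$ there is $r\in\Or_q$ with $\|r-R_x\|_{2q}\le\eta$, and
\item[(V2)] for each $r\in\Or_q$ there is $x\in\X$ with $\|r-R_x\|_{2q}\le3\eta$.
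\end{enumerate}
\end{definition}

All choices can be made measurable. Responses of a given length form a separable space, so we take the first fitting pair in a fixed countable dense family. The set $\Or_q$ is compact for $\|\cdot\|_{2q}$, and we fix Borel selections of the minimizers used below.

\begin{theorem}[Validity of the oracle]\label{thm:oracle}
Under Assumptions~\ref{as:an} and~\ref{as:err} and condition \eqref{eq:exc}, the oracle $\Or_q$ is valid with probability at least $1-e^{-4a}$ for all large $q$.
\end{theorem}

\begin{proof}
By \eqref{eq:par}, for large $q$ we have $M\ge a^{8q}$, and $|e(k)|\le\delta$ for $k\ge T_{q-1}/2$. In particular the plant fits. Call window $i$ \emph{good} if $\|\Gamma_i-R_{x(k_i)}\|_{6q}\le\eta$.

It suffices that more than half of the windows be good. Indeed, a state $x\in\Z_{4q}$ is reachable from every $x(k_i)$ in $4q$ steps. Each good window then supplies a response within $\eta$ of $R_x$, and these responses belong to $\Or_q$. This is (V1). Any majority contains a good window, which gives (V2). We bound the probability of the contrary event for all fitting models at once.

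\emph{Step 1: holomorphy.} Put $L=2q^2$. The Schwarz lemma gives $|\hat F(p')-\hat F(p)|\le L|p'-p|$ for $p\in\hat\X\times\U$ and complex $p'$ with $|p'-p|<1/q$. By induction on time, every $6q$-step response of a model is holomorphic and bounded by $q$ on the complex $\varrho$-neighborhood of $\U^{6q}$, where $\varrho=L^{-6q-1}$.

\emph{Step 2: finitely many codes.} We use the standard entropy estimate for analytic functions \cite{KT}. Partition $[-q-1,q+1]^q\times\U$ into cubes of side $1/(8q)$. If a cube comes within $1/(8q)$ of $\hat\X\times\U$, then $\hat F$ is holomorphic on the polydisc of radius $1/(2q)$ about its center. In variables scaled by this radius, the Taylor coefficients are bounded by $q$ and the cube has radius $1/8$. Truncate at degree $\lceil a^6\rceil$ in each variable and round the coefficients to multiples of $\delta^2$. The error on the cube is at most $\delta$. Setting the result to zero off these cubes gives a piecewise polynomial $\tilde F=(\tilde f,\tilde\ell)$. It belongs to a fixed family of at most $\exp(a^{7q})$ maps.

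A \emph{code} consists of such a map, a point $\tilde x(k_1)\in\delta\mathbb Z^q\cap[-q,q]^q$, and vectors $\iota(k)\in\mathbb Z^q$ with $|\iota(k)|\le L+1$, one for each of the $6qM$ steps. Driven by the actual inputs, it generates
\[
\tilde x(k+1)=\tilde f(\tilde x(k),u(k))+\delta\,\iota(k).
\]
There are at most $e^{q^3M}$ codes for large $q$. Let $\tilde\Gamma_i$ be the $6q$-step response of $\tilde F$ from $\tilde x(k_i)$, without corrections. For a fixed code, it is determined by the past at time $k_i$.

Every model trajectory $\hat x(k)$ is followed within $\delta$ by some code. Indeed, if $|\tilde x(k)-\hat x(k)|\le\delta$, the next discrepancy before correction is at most $(L+1)\delta$, and a suitable $\iota(k)$ reduces it to $\delta$. For this code,
\begin{equation}\label{eq:code}
\|\tilde\Gamma_i-\Gamma_i\|_{6q}\le\delta':=(L+1)^{6q}\delta\quad\text{for all }i.
\end{equation}

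\emph{Step 3: a wrong response rarely fits.} For a fixed code, let
\[
D_i=\{\vu\in\U^{6q}:|\tilde\Gamma_i(\vu)-R_{x(k_i)}(\vu)|\le2\delta'\}.
\]
Call window $i$ \emph{deceptive} if $D_i$ has volume at most $e^{-2a^2/3}$ and contains the inputs applied in that window. By \eqref{eq:exc}, this has probability at most $e^{-2a^2/3}\sigma_{q-1}^{-6mq}\le e^{-a^2/2}$, given the past at $k_i$. Hence the probability that some code has at least $M/2$ deceptive windows is at most
\[
e^{q^3M}\,2^M\,e^{-a^2M/4}\le e^{-4a}.
\]

It remains to show that a window that is not good for a fitting model is deceptive for its code. The applied inputs lie in $D_i$, since $\delta'+3\delta\le2\delta'$. Some component $g$ of $(\Gamma_i-R_{x(k_i)})/(2q)$ has $\max_{\U^{6q}}|g|\ge e^{-2a^3}$, while $|g|\le3\delta'$ on $D_i$ by \eqref{eq:code}. Apply Lemma~\ref{lem:small} of the appendix with $\Lambda=2a^3$ and $t=e^{-a^2}$. Its constant $A=32e^{8/\varrho}$ is at most $a/4$ for large $q$. Thus $t^{A\Lambda}\ge e^{-a^6/2}>3\delta'$, and $D_i$ has volume at most $3mqa^4e^{-a^2}\le e^{-2a^2/3}$.
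\end{proof}

\section{Economic predictive control with the learned oracle}\label{sec:mpc}

\subsection{The optimization problem}

A \emph{cell of level $q$} is one of the $2^{q^3}$ half-open dyadic cubes of side $2^{-q^2}$ in $[0,1)^q$. Its parent is the cell of level $q-1$ that contains its projection on the first $q-1$ coordinates. The cells form a tree with a root at level $0$, and a cell counts among its own ancestors. The level-$q$ cell of a state $x$ is the one containing $\chi^q(x)=(\chi_1(x),\dots,\chi_q(x))$. For a cell $c$ of level $q$, define
\[
G_c(x)=\sqrt q\,\min\{1,\,2^{q^2}\dist(\chi^q(x),c)\},\qquad S_c=\{x\in\X:\dist(\chi^q(x),c)\le2^{-q^2}\}.
\]
The penalty $G_c$ equals $\sqrt q$ outside $S_c$. It depends only on the $q$-step response, so the same formula defines $G_c(r)$ for $r\in\Or_q$.

Let $G$ be such a penalty or zero, and let $P$ and $H$ be positive multiples of $q$. Consider the $H$-step control problem in which $G$ is charged whenever the remaining time is a multiple of $P$, including at the end but not at the initial instant. Its true optimal cost is denoted $V_H^{G,P}(x)$, and equals $V_H^G(x)$ if $H\le P$. Its counterpart for the oracle is the \emph{free problem}
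\begin{subequations}\label{eq:ocp}
\begin{align}
\min_{r_i\in\Or_q,\ \vv_i\in\U^q}\quad&\sum_{i=1}^{H/q}\Big[\mathbf 1^{\!\top}r_i(\vv_i)+1_{\{P\text{ divides }H-iq\}}\,G(r_{i+1})\Big]\\
\text{s.t.}\quad&\|r_i[\vv_i]-r_{i+1}\|_q\le2\eta,\qquad i=1,\dots,H/q.
\end{align}
\end{subequations}
Let $\vu^-$ and $\mathbf y^-$ be the last $q$ inputs and measurements. The \emph{anchored problem} requires in addition some $r_0\in\Or_q$ with
\begin{equation}\label{eq:anchor}
|r_0(\vu^-)-\mathbf y^-|\le2\eta,\qquad\|r_0[\vu^-]-r_1\|_q\le2\eta.
\end{equation}

The analysis uses two notions that the controller does not need to check. A time $k$ in epoch $q$ is \emph{informative} if the last $W$ inputs are at distance at least $e^{-a^2}$ from $\mathcal B$. It is \emph{ready} if the plant was in $\Z_N$ at some time in $[k-3q,k-q]$.

\begin{lemma}\label{lem:ocp}
Let Assumptions~\ref{as:an}--\ref{as:err} hold, let $q$ be large, $\Or_q$ valid, $H\le e^{3a}$ and $\epsilon=e^{-3a}$. Write $V=V_H^{G,P}$, and let $Q(x,\vv)$ be the true optimal cost among input sequences that begin with $\vv\in\U^q$. Then $\osc V\le C$, the function $Q$ is $e^{q^3}$-Lipschitz, and:
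\begin{enumerate}
\item[(i)] The value of the free problem lies in $[\min V-\epsilon,\ \min V+C]$.
\item[(ii)] At an informative time $k$, each feasible point of the anchored problem has cost at least $Q(x(k),\vv_1)-\epsilon$.
\item[(iii)] At a ready time $k$, the anchored problem is feasible, with value at most $V(x(k))+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:value}(iii) backwards from one penalty to the preceding one, with $K=\sqrt q+C$. The constant in its conclusion does not depend on $K$. Hence the true cost-to-go has oscillation and Lipschitz constant at most $C$ whenever the remaining time is a positive multiple of $q$. Between penalties, an optimal trajectory has excess at most $\sqrt q+C$, so it visits $\Z_N$ in every stretch of $C\sqrt q$ steps.

Let $F_i$ be the true cost-to-go after $iq$ steps, including any penalty due at that instant. Since $G$ is $\sqrt q\,2^{q^2}C^q$-Lipschitz, the functions $F_i$ and $Q$ are $e^{q^3}$-Lipschitz. They are external in the state.

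Given a feasible point, choose states $z_i$ for the $r_i$ by (V2). The $q$-step responses of $\varphi(z_i,\vv_i)$ and $z_{i+1}$ differ by at most $8\eta$. By \eqref{eq:ext} and \eqref{eq:L1}, the values of $F_i$ at these two states differ by at most $Ce^{q^3}\eta^\alpha$. Replacing $r_i$ by $R_{z_i}$ changes each term of the objective by at most the same amount. Summing the Bellman inequalities at $z_2,z_3,\dots$ shows that the objective is at least
\[
Q(z_1,\vv_1)-CHe^{q^3}\eta^\alpha\ \ge\ Q(z_1,\vv_1)-\epsilon/2 .
\]
This gives the lower bound in (i).

Under \eqref{eq:anchor} we also have $|R_{z_0}(\vu^-)-R_{x(k-q)}(\vu^-)|\le6\eta$. At an informative time, \eqref{eq:L2} applied to the last $W$ steps gives $\Delta(\varphi(z_0,\vu^-),x(k))\le Ce^{a^2}\eta^\alpha$. Moreover $\Delta(\varphi(z_0,\vu^-),z_1)\le C\eta^\alpha$ as before. Two applications of \eqref{eq:ext} give $|Q(z_1,\vv_1)-Q(x(k),\vv_1)|\le\epsilon/2$, which proves (ii).

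At a ready time, $x(k-q)$ and all states of an optimal trajectory from $x(k)$ lie in $\Z_{4q}$, because $N+3q+C\sqrt q\le4q$. Their representatives from (V1), with the optimal inputs, form a feasible point whose cost is within $\epsilon$ of $V(x(k))$. This proves (iii). The same construction from any state of $\Z_N$ gives the upper bound in (i).
\end{proof}

\subsection{Design of the terminal cost}

An arbitrary terminal cost can waste a fixed amount in every epoch, and such losses would add up without bound. We therefore look for a cell to which the plant can return almost for free, and we revise it as little as possible.

For a cell $c$ of level $q$ and $P\in\{T_q,2T_q,\dots,4^{q^3}T_q\}$, define the \emph{score}
\[
w(c,P)=\frac{\min V_{T_qP}^{G_c,P}-\min V_{T_qP}}{T_q}.
\]
It is the price per period of being asked to return to $c$ every $P$ steps. The controller computes an estimate $\hat w(c,P)$ by replacing both minima with the values of the corresponding free problems, and sets $\hat w=\infty$ if these are infeasible. For large $q$ and a valid oracle, Lemma~\ref{lem:ocp}(i) gives
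\begin{equation}\label{eq:scoreerr}
|\hat w(c,P)-w(c,P)|\le C/T_q.
\end{equation}

\begin{lemma}\label{lem:score}
Under Assumptions~\ref{as:an} and~\ref{as:reg}:
\begin{enumerate}
\item[(i)] If $q$ is large and $w(c,P)\le2^{1-q}$, there is $b\in S_c$ with $V_P^{G_c}(b)-P\ell^*\le2^{2-q}$.
\item[(ii)] There is $b^*\in\X$ such that, for all large $q$, its level-$q$ cell $c$ satisfies $w(c,P)\le2^{-q}$ for some admissible $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v=V_P^{G_c}-P\ell^*$.

(i) Let $\mu=\min\{1,\inf_{S_c}v\}$, and choose $D\ge1$ such that every excess is at least $1-D$. For large $q$, the excess of any $P$-step trajectory plus its final penalty is at least
\[
\mu+D\big(1_{\{\text{end}\notin S_c\}}-1_{\{\text{start}\notin S_c\}}\big).
\]
If the end is outside $S_c$, this holds because the penalty is $\sqrt q$. If only the start is outside, it holds by the choice of $D$. Otherwise it holds by the definition of $v$. Summing over $T_q$ periods and using $\min V_T\le T\ell^*$ gives $w\ge\mu-D/T_q$. Hence $\mu\le2^{2-q}<1$, and (i) follows since $S_c$ is compact.

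(ii) By Lemma~\ref{lem:value}, the function $h=\inf_{T\ge0}(V_T-T\ell^*)$ is bounded and Lipschitz. It is external, and the rotated cost
\[
L_r(x,u)=\ell(x,u)-\ell^*+h(f(x,u))-h(x)
\]
is nonnegative. Its sum along an optimal trajectory of any length is at most $C$. By compactness, the same bound holds along some infinite trajectory. The shifts of this trajectory accumulate at trajectories with $L_r\equiv0$. The latter thus form a nonempty compact set that the shift maps into itself, and it carries a shift-invariant probability measure.

Sample a trajectory drawn from this measure every $T_q$ steps, and put $I=4^{q^3}$. Call a sample \emph{final} if its level-$q$ cell does not recur in the next $I$ samples. Among $I+1$ consecutive samples, each cell accounts for at most one final sample. By stationarity, the sample $x(0)$ is final with probability at most $2^{-q^3}$. By the Borel--Cantelli lemma, there is a trajectory for which this happens for only finitely many $q$. Let $b^*$ be its initial state.

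For large $q$, there is then an admissible $P$ such that $x(P)$ and $b^*$ have the same cell $c$. By \eqref{eq:ext} and \eqref{eq:L1},
\[
v(b^*)\le h(b^*)-h(x(P))\le C2^{-\alpha q^2}.
\]
Since $v$ is external and $C$-Lipschitz, a bound of the same form holds on all of $S_c$. An optimal period starting in $S_c$ must then end in $S_c$, since otherwise $v\ge\sqrt q-C$ at its start. Concatenating $T_q$ such periods gives $w(c,P)\le C2^{-\alpha q^2}+C/T_q\le2^{-q}$.
\end{proof}

The \emph{selection rule} is as follows. At the start of epoch $q$, draw $\theta_q$ uniformly from $[2^{-q},2^{1-q}]$. For each cell of level $q-1$, draw an independent uniform ordering of its children. Together with the earlier draws, these order the cells of each level lexicographically. A cell $c$ of level $q$ \emph{passes} if $\hat w(c,P)\le\theta_q$ for some $P$, and this verdict is never revised. Cells of levels $0$ and $1$ pass by convention. The \emph{index} of a cell is the largest level at which one of its ancestors did not pass, or $0$ if all passed. Let $c_q$ be the first level-$q$ cell among those of least index. Let $P_q$ be the least $P$ with $\hat w(c_q,P)\le\theta_q$, or $T_q$ if there is none.

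Fix a large $q_0$. Let $\mathcal F_q$ be the event that some comparison $\hat w(c,P)\le\theta_q$ has a different outcome from $w(c,P)\le\theta_q$. Let $\tau$ be the last $q>q_0$ at which $\mathcal F_q$ occurs, or $q_0$ if there is none. Let $j_q$ be the level of the deepest common ancestor of $c_{q-1}$ and $c_q$.

\begin{lemma}\label{lem:chase}
Under Assumptions~\ref{as:an}--\ref{as:err} and \eqref{eq:exc}, we have $\E\tau^2\le C$ and $\E\sum_{q>\tau}2^{-\alpha j_q^2}\le C$.
\end{lemma}

\begin{proof}
There are $8^{q^3}$ exact scores at level $q$, and they are deterministic. Theorem~\ref{thm:oracle} and \eqref{eq:scoreerr} give
\begin{equation}\label{eq:Fq}
\Pr(\mathcal F_q)\le e^{-4a}+C\,8^{q^3}2^q/T_q\le e^{-a/2}.
\end{equation}
This proves the first claim.

We first study an ideal rule. Fix a cell $B$ of level $t$. Call a descendant of $B$ \emph{surviving} if all its ancestors of level greater than $t$ would pass with the exact scores. Let $B_q$ be the first surviving descendant of level $q$, as long as one exists, with $B_t=B$. Let $\Sigma_B$ be the sum of $2^{-\alpha j^2}$ over consecutive terms of this sequence, where $j$ is the level of their deepest common ancestor.

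Condition on all the thresholds. The \emph{lifetime} of a cell is the supremum of the levels of its surviving descendants, and it does not depend on the orderings. Call a cell \emph{visited} if it is an ancestor of some $B_q$. A visited cell of level greater than $t$ has a visited parent, and its lifetime is strictly longer than that of every sibling preceding it. In a uniform ordering of $d$ siblings, the one in position $i$ has this last property with probability at most $1/i$. The expected number of such siblings is thus at most $1+\log d$. Since the orderings are independent, the expected number of visited cells of level $j>t$ is at most
\[
\prod_{i\le j}(1+i^3)\le((j+1)!)^3.
\]
The ancestor of $B_q$ at any fixed level only moves forward in the order. A transition with deepest common ancestor at level $j$ therefore visits a new cell of level $j+1$. Hence, uniformly in $B$,
\begin{equation}\label{eq:ideal}
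\E\Sigma_B\le\sum_{j\ge0}2^{-\alpha j^2}((j+2)!)^3\le C.
\end{equation}

Now consider the actual rule. The least index is nondecreasing in $q$, and it never exceeds $\tau$ by Lemma~\ref{lem:score}(ii). For $q\ge\tau$, it follows that $c_q=B_q$, where $B$ is the level-$\tau$ ancestor of $c_q$. While the least index is constant, this ancestor only moves forward, so it changes at most $(\tau+1)2^{\tau^3}$ times in all. Therefore
\[
\sum_{q>\tau}2^{-\alpha j_q^2}\le(\tau+1)2^{\tau^3}+\sum_{B\text{ of level }\tau}\Sigma_B.
\]
For $t>q_0$, the event $\{\tau=t\}$ is contained in $\mathcal F_t$. For $B$ of level $t$, the variable $\Sigma_B$ depends only on draws made after epoch $t$, so it is independent of $\mathcal F_t$. By \eqref{eq:Fq} and \eqref{eq:ideal}, the expectation of the right side is at most $C+\sum_{t>q_0}e^{-a_t/2}(t+C)2^{t^3}<\infty$.
\end{proof}

\subsection{The control law}\label{sec:law}

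At each time $k$, draw $\xi(k)$ uniformly from $\U$. Epoch $1$ consists of $T_1$ steps with $u(k)=\xi(k)$. In epoch $q\ge2$, proceed as follows.
\begin{enumerate}
\item Build $\Or_q$ and select $c_q$ and $P_q$. Put $G_q=G_{c_q}$. The epoch lasts $P_q$ steps and is divided into blocks of $q$ steps.
\item At the start of each block, with $H$ steps left in the epoch, solve the free and the anchored problems for $(G_q,P_q,H)$.
\item \emph{Accept} the anchored solution if it exists and its value exceeds the free value by at most $\sqrt q$. In that case apply $u(k)=(1-\sigma)v(k)+\sigma\xi(k)$ during the block, where $v(k)$ runs through $\vv_1$. Otherwise apply $u(k)=\xi(k)$.
\end{enumerate}
This law depends only on $m$, respects the input constraints and satisfies \eqref{eq:exc}.

\section{Closed-loop performance}\label{sec:perf}

\begin{theorem}[Bounded regret]\label{thm:main}
For every plant satisfying Assumptions~\ref{as:an}--\ref{as:err}, there is $C<\infty$ such that the controller of Section~\ref{sec:law} achieves
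\[
\E\,\sup_{T\ge1}\left[\sum_{k=0}^{T-1}\ell(x(k),u(k))-\min_{\vu\in\U^T}J(x(0),\vu)\right]\le C\qquad\text{for all }x(0)\in\X.
\]
\end{theorem}

\begin{proof}
We take $q_0$ so large that all statements about large $q$ hold for $q\ge q_0$. Then $P_q\le e^{2a}$. Let $\Omega_q$ be the event that $\Or_q$ is valid and every block of epoch $q$ starts at an informative time. The relevant input windows start at stopping times, because the length of an epoch is fixed at its beginning. Theorem~\ref{thm:oracle}, Lemma~\ref{lem:det} and \eqref{eq:exc} give
\[
\Pr(\Omega_q^c)\le e^{-4a}+Ce^{2a}e^{-a^2}\sigma^{-mW}\le e^{-3a}.
\]

\emph{Step 1: one block.} Suppose that a block starts at $x$ with $H$ steps left, and that $\vu$ is applied. Its \emph{loss} is
\[
\omega=J(x,\vu)+V_{H-q}^{G_q}(\varphi(x,\vu))-V_H^{G_q}(x)=Q(x,\vu)-V_H^{G_q}(x).
\]
By Lemma~\ref{lem:value}(i), $\omega$ differs from the excess of the block by at most $\sqrt q+C$. In particular $0\le\omega\le Cq$. Say that the block \emph{hits} if the plant visits $\Z_N$ during it, endpoints included. Suppose that the oracle is valid and the starting time is informative.

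(a) If the solution is accepted, the dither changes $Q$ by at most $2\sigma e^{q^3}\le\epsilon$. Lemma~\ref{lem:ocp}(i) and (ii) give $\omega\le\sqrt q+C$. The excess of the block is then at most $2\sqrt q+C$, so the block hits by Lemma~\ref{lem:value}(ii).

(b) If no solution is accepted, the block hits with conditional probability at least some constant $p\in(0,1)$. Indeed, a fixed interior point of $\Z_N$ can be reached from $x$ in $N$ steps. All admissible inputs within a fixed distance of such a steering sequence also lead into $\Z_N$.

(c) If the starting time is also ready, Lemma~\ref{lem:ocp}(i) and (iii) show that the anchored value exceeds the free value by at most $C\le\sqrt q$. The solution is accepted, and parts (ii) and (iii) give $\omega\le3\epsilon$.

\emph{Step 2: one epoch.} If block $i$ hits, then blocks $i+2$ and $i+3$ start at ready times. On $\Omega_q$ they hit in turn, by (c) and (a), so all blocks from $i+2$ onwards are ready. Likewise, if the last three blocks of epoch $q-1$ hit, then the first two blocks of epoch $q$ are ready, and on $\Omega_q$ all its blocks are.

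By (a) and (b), the probability that $\Omega_q$ holds and none of the first $j$ blocks hits is at most $(1-p)^j$. Epoch $q-1$ has at least $e^{a_{q-1}}$ blocks. For $q>q_0$, its last three blocks therefore all hit, except with probability at most
\[
e^{-3a_{q-1}}+(1-p)^{e^{a_{q-1}}-4}\le e^{-2a_{q-1}}.
\]
It follows that
\[
\Pr(\Omega_q\text{ holds and block $i$ is not ready})\le\min\{(1-p)^{i-2},e^{-2a_{q-1}}\}\le(1-p)^{i/2-1}e^{-a_{q-1}}.
\]
Let $\omega_q$ be the total loss of epoch $q$. Separating the ready blocks on $\Omega_q$, the other blocks on $\Omega_q$, and the event $\Omega_q^c$, we obtain
\begin{equation}\label{eq:loss}
\E\,\omega_q\le3e^{-a_q}+Cq\,e^{-a_{q-1}}+Cq\,e^{-a_q},
\end{equation}
which is summable over $q>q_0$.

\emph{Step 3: joining the epochs.} Let $\bar x_q$ be the state at the start of epoch $q$, and let $v_q=V_{P_q}^{G_q}-P_q\ell^*$. The losses telescope, so the excess of epoch $q$ equals
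\begin{equation}\label{eq:tele}
v_q(\bar x_q)-G_q(\bar x_{q+1})+\omega_q.
\end{equation}
Put $d_q=\max\{0,\,v_q(\bar x_q)-G_{q-1}(\bar x_q)\}$. We always have $d_q\le\sqrt q+C$.

For $q>\tau$, the cell $c_q$ passes and $w(c_q,P_q)\le2^{1-q}$. Lemma~\ref{lem:score}(i) gives $b\in S_{c_q}$ with $v_q(b)\le2^{2-q}$. If $\bar x_q\notin S_{c_{q-1}}$, then $G_{q-1}(\bar x_q)=\sqrt{q-1}\ge\osc v_q$, and so $d_q\le2^{2-q}$. If $\bar x_q\in S_{c_{q-1}}$, the first $j_q$ coordinates $\chi_i$ of $\bar x_q$ and $b$ differ by at most $3\cdot2^{-j_q^2}$. Then $\Delta(\bar x_q,b)\le C2^{-\alpha j_q^2}$, by \eqref{eq:L1} if $j_q\ge\nu$ and by boundedness otherwise. Since $v_q$ is external and $C$-Lipschitz, in both cases
\[
d_q\le2^{2-q}+C2^{-\alpha j_q^2}.
\]
Lemma~\ref{lem:chase} now gives $\E\sum_{q>q_0}d_q\le C$.

The first $q_0$ epochs have bounded total length. By Lemma~\ref{lem:value}(i), the excess up to any time $T$ is at most $C$ plus the excess up to the end of the current epoch, and $V_T(x(0))\ge T\ell^*-C$. Summing \eqref{eq:tele} and using $G_q\ge0$, we conclude that
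\[
\sup_T\mathrm{Reg}(T)\le C+\sum_{q>q_0}(d_q+\omega_q).
\]
By \eqref{eq:loss} and the bound on the $d_q$, the right side has expectation at most $C$.
\end{proof}

In the strictly dissipative setting of \cite{MML}, bounded regret forces convergence.

\begin{corollary}\label{cor:ss}
Let Assumptions~\ref{as:an} and~\ref{as:err} hold. Let $(x_s,u_s)$ be a steady state with controllable linearization and with $u_s$ in the interior of $\U$. Suppose that $x_s$ can be approached arbitrarily closely from every state of $\X$, and that
\[
\lambda(f(x,u))-\lambda(x)\le\ell(x,u)-\ell(x_s,u_s)-\rho(|(x-x_s,u-u_s)|)
\]
on $\X\times\U$, for a bounded function $\lambda$ and a $\mathcal K$-function $\rho$. Then Assumption~\ref{as:reg} holds, and the controller of Section~\ref{sec:law} gives
\[
\E\sum_{k\ge0}\rho(|(x(k)-x_s,u(k)-u_s)|)<\infty .
\]
In particular, $(x(k),u(k))\to(x_s,u_s)$ almost surely.
\end{corollary}

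\begin{proof}
Dissipativity gives $\ell^*=\ell(x_s,u_s)$. By the implicit function theorem, any two points of a small open ball about $x_s$ can be joined in $n$ steps. By compactness, every state can be steered into this ball in bounded time. Since one can wait at $x_s$, the ball lies in $\Z_N$ for all large $N$.

Along any trajectory, the sum of the terms $\rho$ is at most the excess plus $\osc\lambda$. A trajectory with nonpositive excess thus spends a bounded number of steps outside any given neighborhood of $(x_s,u_s)$. For large $N$ it has $n$ consecutive steps inside, and conditions (a) and (b) hold at their end if the neighborhood is small. The same bound on the sum, together with Theorem~\ref{thm:main} and Lemma~\ref{lem:value}(i), gives the conclusion.
\end{proof}

\section{Case studies}\label{sec:case}

\subsection{An unstable optimum}
Let $\X=\U=[-1,1]$, $f=\sin(3x+4u)$ and $\ell=x^2+u^2$. The optimal steady state is the origin, where the linearization has eigenvalue $3$. The linearized cost is zero, and under the optimal steady input the states $x$ and $-x$ produce the same costs forever. Corollary~\ref{cor:ss} applies with $\lambda=0$, since $u=-3x/4$ steers any state to the origin.

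\subsection{An aperiodic optimum}
Let $\X$ be the Euclidean disc of radius $3$, let $\U=[-1,1]^2$, and let $\Theta$ be a rotation by an irrational multiple of $\pi$. Take
\[
f=\tfrac12\Theta x+u,\qquad\ell=\|u-\tfrac12\Theta x\|_2^2+(\|x\|_2^2-1)^2.
\]
Then $\ell^*=0$, and the trajectories of zero cost are the orbits of $\Theta$ on the unit circle. Every periodic operation is therefore strictly suboptimal. Along these orbits the input is unsaturated and $\partial f/\partial u$ is the identity. Any state reaches the origin in two steps, and from there any point of the disc of radius $3/2$ in two more. Hence Assumption~\ref{as:reg} holds with $N=4$, and Theorem~\ref{thm:main} applies.

\subsection{Smooth plants}

\begin{proposition}
Let $\X=\U=[-1,1]$, $f(x,u)=u$ and $e\equiv0$. For every randomized controller there is a $C^\infty$ cost, satisfying Assumption~\ref{as:reg}, for which the regret is unbounded with positive probability.
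\end{proposition}

\begin{proof}
Any smooth cost $\ell(u)$ whose minimizers are interior satisfies Assumption~\ref{as:reg} with $N=1$. Suppose that the regret is almost surely bounded for $\ell=u^2$. Then almost surely only finitely many inputs lie in $(1/2,1)$. By countability, some open subinterval with rational endpoints is never visited, with positive probability. Modify $\ell$ smoothly inside this interval so that its minimum is negative. On that event the controller receives the same measurements and applies the same inputs, so its regret grows linearly.
\end{proof}

\section{Conclusion}

For deterministic analytic plants satisfying Assumptions~\ref{as:an}--\ref{as:err}, not knowing the model and seeing only the cost has a finite expected price over the whole life of the plant. This holds for every type of optimal regime allowed by Assumption~\ref{as:reg}, and it fails for smooth plants.

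The theorem concerns what is possible in principle. The constant depends on the plant, the schedule \eqref{eq:par} grows extremely fast, and the optimization problems are solved globally. Persistent noise is not covered, nor are plants that are only stabilizable along their optimal regime. We also do not know whether a deterministic controller can achieve the same guarantee.

\appendix
\section{Facts on analytic functions}

The following published results are used in Lemma~\ref{lem:det}.
\begin{enumerate}
\item[F1.] The ring of germs of real analytic functions on a compact semianalytic subset of $\R^d$ is Noetherian \cite{Frisch}.
\item[F2.] Bounded subanalytic sets are definable in an o-minimal structure \cite{DM}. They are stable under finite unions, differences, projections and closure. Projections and closure do not increase dimension. If a projection has fibers of dimension at most $d$, the dimension of the set exceeds that of its image by at most $d$.
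\item[F3.] If $g_1,g_2$ are continuous subanalytic functions on a compact subanalytic set and $g_1$ vanishes wherever $g_2$ does, then $|g_1|\le C|g_2|^\alpha$ for some $C,\alpha>0$ (the \L ojasiewicz inequality, \cite[Theorem~6.4]{BM}).
\item[F4.] A compact subanalytic set of dimension $d$ is the image of a compact analytic manifold of dimension $d$ under an analytic map \cite[Theorem~0.1]{BM}. It is therefore covered by $O(t^{-d})$ balls of radius $t\le1$.
\end{enumerate}

The last lemma is a form of Cartan's estimate \cite{Levin}. We include a proof because the dependence on $\varrho$ is needed.

\begin{lemma}\label{lem:small}
Let $g$ be holomorphic with $|g|\le1$ on the complex $\varrho$-neighborhood of $[-1,1]^d$, where $0<\varrho\le1$. Suppose that $|g(u^*)|\ge e^{-\Lambda}$ at some point $u^*$ of the cube, with $\Lambda>0$. Put $A=32e^{8/\varrho}$. For $0<t\le1/e$, the set $\{u\in[-1,1]^d:|g(u)|<t^{A\Lambda}\}$ has volume at most $dA\Lambda t$.
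\end{lemma}

\begin{proof}
Put $\kappa=\tfrac12e^{-4/\varrho}$, so that $A=8/\kappa^2$, and let
\[
\psi(z)=-\tfrac\varrho4\log(1-(1-\kappa)z).
\]
This function maps the unit disc into the $\varrho/2$-neighborhood of $[0,1]$. It maps an interval $[0,z_1]$ onto $[0,1]$, with $z_1\le1-\kappa$ and $0<\psi'\le1/\kappa$ there.

Fix $v$ on the boundary of the cube and put $h(z)=g(u^*+\psi(z)(v-u^*))$. Then $|h|\le1$ on the disc and $|h(0)|\ge e^{-\Lambda}$. Write $h=Bh_1$, where $B$ is the Blaschke product of the $n_0$ zeros of $h$ in $|z|\le1-\kappa/2$. We have $|h_1|\le1$, so $e^{-\Lambda}\le|B(0)|\le(1-\kappa/2)^{n_0}$ and $n_0\le2\Lambda/\kappa$.

Harnack's inequality for $-\log|h_1|$ on $|z|<1-\kappa/2$ gives $|h_1|\ge e^{-4\Lambda/\kappa}$ on $[0,z_1]$. At distance at least $t$ from the zeros we have $|B|\ge(t/2)^{n_0}$. At such points of $[0,z_1]$, therefore, $|h|\ge t^{8\Lambda/\kappa}\ge t^{A\Lambda}$. The remaining points are mapped by $\psi$ to a set of length at most $2tn_0/\kappa\le A\Lambda t$.

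In the coordinates $u=u^*+\zeta(v-u^*)$, the uniform measure on the cube is the product of a probability measure in $v$ and the density $d\,\zeta^{d-1}\le d$ on $[0,1]$. Integrating over $v$ proves the lemma.
\end{proof}

\end{document}
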